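# Lossless Noise Schedules and Acceleration for Differentially Private Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In wireless federated learning (FL) with Gaussian perturbation, a differential privacy (DP) requirement fixes the sum of the signal-to-noise ratios (SNRs) over all iterations. Early iterations spend this budget at inaccurate models, so some of it might be wasted. This paper asks how quickly the budget can be spent with no waste at all. For smooth, strongly convex losses with condition number $\kappa$ and normalized budget $\Lambda$, the best worst-case error in high dimension is $1/(1+\Lambda)$. We propose an accelerated algorithm that attains this value exactly, with no constant factor and no remainder term. For $\kappa\ge4$ and $\Lambda\ge1$ it takes $\Theta(\sqrt\kappa\ln(1+\Lambda))$ iterations, which is optimal. With a constant noise variance, the best server needs exactly $\lceil(\kappa-1)\Lambda/2\rceil$ iterations. We also find the sharp threshold at which a minimum SNR requirement starts to waste privacy, and we determine the order of the waste for large requirements. The algorithm uses a delayed negative gradient step that gives the noise cross term of acceleration a favorable sign.**

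***Index Terms*—Federated learning, differential privacy, time-varying noise variance, acceleration, minimax error.**

## I. Introduction

In differentially private wireless FL, each user's update reaches the server through artificial noise and channel noise. Nguyen and Kim [1] let the noise variance change with time, impose a minimum SNR on every link, and choose the number of iterations by minimizing an error bound. Their privacy guarantee depends on the design only through the sum of the SNRs. This sum is thus a budget, and the minimum SNR forces it to be spent at a certain speed. We ask at what speed spending becomes wasteful.

Allocations of noise or power over time have been designed in [2]–[6]. These works fix a learning algorithm and optimize an error bound or a tracking objective for it. They do not determine what an arbitrary server could extract from the same budget.

In stochastic optimization, multistage accelerated methods [7], [8] match the deterministic and statistical lower bounds [9], [10] up to constant factors. A constant factor in the error amounts to discarding a constant fraction of the budget. Averaging and variance reduction [11], [12] give a sharp instance-dependent leading term, but with a remainder and without an accelerated transient.

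Exact finite-horizon results have appeared recently. Grimmer and Shen [13] find the exact worst case of stochastic gradient descent (SGD) on smooth convex losses. Closest to this paper, Pasechnyuk-Vilensky and Takáč [14] find the exact optimal mean squared error on *quadratic* losses, among linear methods whose noiseless behavior is that of the Chebyshev polynomial.

This paper treats general smooth, strongly convex losses and all server rules. Our main result is that, under Gaussian noise, the exact minimax error is attainable in the accelerated number of iterations. To our knowledge, this was not known beyond quadratic losses. We also prove a converse that combines the deterministic and statistical lower bounds in one inequality, with the exact statistical constant. Together, these results give the value of time-varying noise and the cost of a minimum SNR.

*Notation:* Bold lowercase and uppercase letters are column vectors and matrices. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ is the inner product. A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbols $O(\cdot)$ and $\Theta(\cdot)$ hide absolute constants.

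## II. System Model and Algorithm

A server and $N$ users seek the minimizer $\mathbf w^\star\in\mathbb R^d$ of

$$F(\mathbf w)=\frac\mu2\|\mathbf w\|^2+h(\mathbf w),\qquad h=\frac1N\sum_{n=1}^Nh_n,$$

where $h_n$ is the average loss over the $D$ records of user $n$. Let $\kappa=L/\mu>1$ and $C\ge2\sqrt{L\mu}\,R$.

**Assumption 1.** The loss of each record is convex, $(L-\mu)$-smooth, and has gradient norm at most $C$. Moreover, $\|\mathbf w^\star\|\le R$.

The gradient bound provides privacy and makes clipping inactive. Our upper bounds on the error do not use it, so they hold for every $L$-smooth, $\mu$-strongly convex $F$ with $\|\mathbf w^\star\|\le R$.

We use the link model of [1], with full participation and one local gradient per iteration. In iteration $t=1,\dots,T$, the server broadcasts $\mathbf w_t$, starting from $\mathbf w_1=\mathbf 0$. User $n$ transmits $\sqrt\rho\,\nabla h_n(\mathbf w_t)$ plus Gaussian noise of covariance $\sigma_t^2\mathbf I$. The channel adds Gaussian noise of covariance $\xi_t^2\mathbf I$. All noises are independent and centered. The SNRs $s_t=\rho/(\sigma_t^2+\xi_t^2)$ are fixed in advance. A *server rule* is any randomized way of computing the later broadcasts and an output $\widehat{\mathbf w}$ from the signals received so far.

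Replacing $F(\mathbf w)$ by $F(R\mathbf w)/(\mu R^2)$ makes $\mu=R=1$ and $L=\kappa$. All errors below are in these units. The rescaled average of the received signals is

$$\mathbf y_t=\nabla h(\mathbf w_t)+\mathbf z_t,\qquad \mathbf z_t\sim\mathcal N\Big(\mathbf 0,\frac{\mathbf I}{d\,p_t}\Big),\tag{1}$$

where $p_t=\mu^2R^2Ns_t/d$ is the *normalized SNR*. We write $P_t=1+p_1+\dots+p_t$ and $\Lambda=P_T-1$.

The proposed method is Algorithm 1. Its weights are $a_{t,s}=1$ for $1\le s<t$, with two exceptions:

$$a_{t,t-1}=3\quad\text{and}\quad a_{t,t-10}=0\qquad\text{when }t>1000.\tag{2}$$

> **Algorithm 1** Lossless accelerated FL
>
> **Require:** $T$ and $0<\alpha\le1/(100\sqrt\kappa)$. **Output:** $\widehat{\mathbf w}_T$.
>
> 1. Initialization: $p_0=0$, $P_0=1$, $\mathbf w_0=\widehat{\mathbf w}_0=\mathbf 0$.
> 2. For $t=1,\dots,T$, perform Steps 3–6.
> 3. Schedule: $p_t=p_{t-1}+\alpha^2P_{t-1}$ and $P_t=P_{t-1}+p_t$.
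> 4. Coefficients: $B_t=p_{t-1}/(3\alpha^2)$ and $A_t=B_t+1+\sum_{s<t}a_{t,s}p_s$.
> 5. Broadcast $\mathbf w_t=\big(B_t\mathbf w_{t-1}-\sum_{s<t}a_{t,s}p_s\mathbf y_s\big)/A_t$ and receive $\mathbf y_t$.
> 6. Aggregation: $\widehat{\mathbf w}_t=(P_{t-1}\widehat{\mathbf w}_{t-1}-p_t\mathbf y_t)/P_t$.

Step 6 weights every observation by its SNR. Step 5 queries at a running average and gives extra weight to the newest gradient, which is a known route to acceleration [9], [15]. The new ingredient is the omission of the tenth newest gradient in (2), that is, a delayed negative gradient step.

## III. Privacy Budget and Lossless Schedules

Replacing one record changes $\nabla h_n$ by at most $2C/D$ in the original units. The composition theorem for Gaussian mechanisms then gives the following guarantee.

***Lemma* 1.** ([16]) Let $g=(2C/D)(\sum_ts_t)^{1/2}$, and let $\Phi$ be the standard normal distribution function. For every server rule and every $\epsilon\ge0$, the received signals are $(\epsilon,\delta)$-DP with
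$$\delta=\Phi(g/2-\epsilon/g)-e^\epsilon\Phi(-g/2-\epsilon/g).$$

A DP requirement therefore fixes $\Lambda$, and it remains to choose the schedule $\mathbf p=(p_1,\dots,p_T)$.

***Definition* 1.** The minimax error and the *waste* of a schedule are

$$\mathcal E(\mathbf p)=\sup_d\ \inf_{\text{server rules}}\ \sup_{\text{losses}}\ \mathbb E\|\widehat{\mathbf w}-\mathbf w^\star\|^2,\qquad \mathcal W(\mathbf p)=1+\Lambda-\frac1{\mathcal E(\mathbf p)},$$

where the losses satisfy Assumption 1. The schedule is *lossless* if $\mathcal W(\mathbf p)=0$.

When $h$ is linear, $\mathbf y_t=-\mathbf w^\star+\mathbf z_t$ wherever the server queries. The problem is then to estimate a Gaussian mean in the unit ball, whose high-dimensional minimax error is $1/(1+\Lambda)$ [17]. Thus $\mathcal W\ge0$, as Theorem 2 also shows. Under a lossless schedule, no loss is harder than a linear one. Our upper bounds hold in every dimension, and our lower bounds hold in the limit $d\to\infty$.

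## IV. Convergence Analysis

Define $\mathbf e_t=\widehat{\mathbf w}_t-\mathbf w^\star$ and $\mathbf u_t=\nabla h(\mathbf w_t)-\nabla h(\mathbf w^\star)$. Since $\nabla h(\mathbf w^\star)=-\mathbf w^\star$, Step 6 reads $P_t\mathbf e_t=P_{t-1}\mathbf e_{t-1}-p_t(\mathbf u_t+\mathbf z_t)$. The noise $\mathbf z_t$ is independent of $(\mathbf e_{t-1},\mathbf u_t)$, so

$$P_t^2\,\mathbb E\|\mathbf e_t\|^2=P_{t-1}^2\,\mathbb E\|\mathbf e_{t-1}\|^2+p_t-2p_t\,\mathbb E\Big[P_{t-1}\langle\mathbf e_{t-1},\mathbf u_t\rangle-\frac{p_t}2\|\mathbf u_t\|^2\Big].\tag{3}$$

As a baseline, consider the broadcast $\mathbf w_t=\widehat{\mathbf w}_{t-1}$, which gives SGD with step size $p_t/P_t$. Cocoercivity [9] gives $\langle\mathbf e_{t-1},\mathbf u_t\rangle\ge\|\mathbf u_t\|^2/(\kappa-1)$. Hence (3) yields the following form of the standard SGD estimate.

***Lemma* 2.** Let $\theta_c=2/(\kappa-1)$. Suppose that $\mathbb E\|\mathbf e_{t-1}\|^2\le1/P_{t-1}$ and $p_t\le\theta_cP_{t-1}$. Then one SGD step gives $\mathbb E\|\mathbf e_t\|^2\le1/P_t$.

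Lemma 2 spends the budget in about $(\kappa/2)\ln(1+\Lambda)$ iterations. We now show that Algorithm 1 replaces $\kappa$ by $O(\sqrt\kappa)$.

For a sequence $\{\mathbf x_t\}$, let $\widetilde{\mathbf x}_t=2p_{t-1}\mathbf x_{t-1}-p_{t-10}\mathbf x_{t-10}$ if $t>1000$, and $\widetilde{\mathbf x}_t=\mathbf 0$ otherwise. Substituting $\mathbf y_s=\mathbf u_s+\mathbf z_s-\mathbf w^\star$ into Step 5 gives

$$P_{t-1}\mathbf e_{t-1}=(A_t-B_t)(\mathbf w_t-\mathbf w^\star)+B_t(\mathbf w_t-\mathbf w_{t-1})+\widetilde{\mathbf u}_t+\widetilde{\mathbf z}_t.$$

Summing (3) over $t$ then yields

$$P_T^2\,\mathbb E\|\mathbf e_T\|^2=\|\mathbf w^\star\|^2+\Lambda-2\,\mathbb E[J_1+J_2+J_3],\tag{4}$$

where

$$\begin{aligned}
J_1&=\sum_{t=1}^Tp_t\big\langle(A_t-B_t)(\mathbf w_t-\mathbf w^\star)+B_t(\mathbf w_t-\mathbf w_{t-1}),\,\mathbf u_t\big\rangle,\\
J_2&=\sum_{t=1}^Tp_t\Big(\langle\widetilde{\mathbf u}_t,\mathbf u_t\rangle-\frac{p_t}2\|\mathbf u_t\|^2\Big),\qquad
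J_3=\sum_{t=1}^Tp_t\langle\widetilde{\mathbf z}_t,\mathbf u_t\rangle.
\end{aligned}$$

Lemmas 3–5 control these terms by means of

$$X=\frac12\sum_{t=1}^{\min\{T,1000\}}p_t^2\|\mathbf u_t\|^2,\qquad Y=\sum_{t=2}^Tp_tp_{t-1}\|\mathbf u_t-\mathbf u_{t-1}\|^2.$$

***Lemma* 3.** For every noise realization, $J_1\ge X+1600\,Y$.

***Lemma* 4.** For every noise realization, $J_2\ge-X-170\,Y$.

***Lemma* 5.** $\mathbb E[J_3]\ge0$.

The proofs are in Appendix A. Lemma 5 is the key step. The extra gradient step needed in Lemma 4 carries the noise $\mathbf z_{t-1}$, which is negatively correlated with $\mathbf u_t$. On its own, this would add a positive term to (4). Momentum, however, has amplified the older noise $\mathbf z_{t-10}$. Subtracting one copy of that gradient outweighs the correlation of two copies of the newest one, and the net step is still positive. Stein's identity [18] makes this comparison valid for every convex, $(\kappa-1)$-smooth $h$.

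***Theorem* 1.** For every $d$ and $T$, Algorithm 1 satisfies

$$\mathbb E\|\widehat{\mathbf w}_T-\mathbf w^\star\|^2\le\frac{\|\mathbf w^\star\|^2+\Lambda}{(1+\Lambda)^2}\le\frac1{1+\Lambda}.\tag{5}$$

For a suitable $\alpha$, it spends any prescribed budget $\Lambda>0$ in

$$T_0(\Lambda)=\big\lceil101\sqrt\kappa\,\operatorname{arcosh}(1+\Lambda)\big\rceil$$

iterations.

*Proof.* Inserting Lemmas 3–5 into (4) gives (5). Write $\alpha=2\sinh(\omega/2)$. The solution of Step 3 is

$$P_t=\frac{\cosh((t+\frac12)\omega)}{\cosh(\omega/2)},\qquad p_t=2\tanh(\omega/2)\sinh(t\omega).\tag{6}$$

For the largest allowed $\alpha$ we have $\omega\ge1/(101\sqrt\kappa)$, so $P_{T_0}\ge\cosh(T_0\omega)\ge1+\Lambda$. Since $P_{T_0}\to1$ as $\alpha\to0$, some allowed $\alpha$ gives $P_{T_0}=1+\Lambda$. ∎

The first inequality in (5) is an equality for linear $h$. For fixed $\alpha$ the algorithm does not depend on $T$. It is therefore minimax optimal after *every* iteration for the budget spent so far.

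## V. Converse Bounds and the Cost of a Minimum SNR

The next two theorems apply to all server rules, with no linearity or boundedness restriction on the broadcasts. They are proved in Appendix B.

***Theorem* 2.** Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For every schedule and every integer $0\le m\le T$,

$$\mathcal E(\mathbf p)\ge\frac1{q^{-2m}+\sum_{t>m}p_t},\qquad\text{that is,}\qquad\mathcal W(\mathbf p)\ge P_m-q^{-2m}.\tag{7}$$

The case $m=0$ is the statistical bound, and the case $m=T$ is Nesterov's bound [9]. The intermediate cases say that budget spent ahead of Nesterov's rate can never be recovered later.

***Theorem* 3.** If $p_1>\theta_c$, then $\mathcal W(\mathbf p)\ge(p_1-\theta_c)^2/(p_1+\theta_c^2)$.

We first use these bounds to compare time-varying and constant noise.

***Corollary* 1.** Let $\kappa\ge4$ and $\Lambda\ge1$. The length $T^\star$ of the shortest lossless schedule satisfies

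$$\tfrac15\sqrt\kappa\,\ln(1+\Lambda)\le T^\star\le T_0(\Lambda),$$

so $T^\star=\Theta(\sqrt\kappa\ln(1+\Lambda))$. The shortest lossless *constant* schedule has length exactly $\lceil(\kappa-1)\Lambda/2\rceil$.

*Proof.* For $\kappa\ge4$ we have $\ln q^{-2}=4\operatorname{artanh}(\kappa^{-1/2})\le5/\sqrt\kappa$. The first claim follows from (7) with $m=T$ and from Theorem 1. By Lemma 2 and Theorem 3, a constant schedule is lossless if and only if $\Lambda/T\le\theta_c$. ∎

Next, we impose a minimum SNR as in [1]. Let $\mathcal W^\star(\theta,\Lambda)$ be the infimum of the waste over schedules of any length with budget $\Lambda$ and $p_t\ge\theta$ for all $t$.

***Corollary* 2.**

(a) If $\Lambda\ge1+2\theta$, then $\mathcal W^\star(\theta,\Lambda)=0$ if and only if $\theta\le\theta_c$. In the original units, the threshold SNR is $2d/(\mu(L-\mu)R^2N)$.

(b) If $\kappa\ge4$ and $1\le\theta\le\Lambda$, then

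$$\mathcal W^\star(\theta,\Lambda)=\Theta\big(\min\{\Lambda,\ \theta\sqrt\kappa\ln(\kappa\theta)\}\big).$$

The constant schedule of length $\lfloor\Lambda/\theta\rfloor$ has waste of this order.

The proof is in Appendix C.

Part (b) also sharpens the classical rates for $T$ gradient calls with isotropic Gaussian noise of total variance $\sigma^2\le\mu^2R^2$. For $\kappa\ge4$, the minimax error in the original units equals

$$\Big(\frac1{R^2}+\frac{\mu^2(T-T_{\rm w})}{\sigma^2}\Big)^{-1},\qquad T_{\rm w}=\Theta\Big(\min\Big\{T,\ \sqrt\kappa\ln\frac{L\mu R^2}{\sigma^2}\Big\}\Big).$$

For large $\theta$, this is not a quadratic phenomenon. On quadratic losses, the method of [14, Theorem 3.1] has error $\varepsilon_T^2+(1-\varepsilon_T)^2/\Lambda$, where $\varepsilon_T$ decays exponentially in $T$. This corresponds to a waste tending to $1$ for every $\theta$ and $\kappa$. By Corollary 2, no method extends that guarantee to all smooth, strongly convex losses.

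## VI. Conclusion

A privacy budget can be spent at the accelerated rate, and no faster, without any increase in the worst-case learning error. Doing so requires time-varying noise, since a constant variance needs a number of iterations linear in the budget rather than logarithmic. A minimum SNR costs nothing up to an explicit threshold and wastes privacy above it.

The constant $101$ is not optimized, and Algorithm 1 is shorter than the schedule of Lemma 2 only when $\kappa$ is at least in the tens of thousands. The sharp constant in $T^\star$ remains open. Lemma 5 relies on isotropic Gaussian noise, and the converses concern the link model (1). Partial participation, multiple local steps, and other DP mechanisms are not covered.

## Appendix A: Proofs of Lemmas 3–5

We first collect properties of the schedule. Both $p_t$ and $P_t$ increase, and $p_t=\alpha^2\sum_{s=0}^{t-1}P_s$. Since $\alpha^2\kappa\le10^{-4}$,

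$$p_t\le P_{t-1}/\kappa\qquad(t\le1000).\tag{8}$$

By (6), $\ln(p_{t+1}/p_t)\le\omega\coth(t\omega)\le\omega+1/t$, and $\omega\le\alpha\le0.01$. With $\eta=0.012$, this gives

$$p_{t+1}\le e^\eta p_t\qquad(t\ge500).\tag{9}$$

Also $B_{t+1}=B_t+P_{t-1}/3$, and (6) gives $P_t\le e^\omega P_{t-1}\le2P_{t-1}$. Therefore

$$B_{t+2}\le B_t+P_{t-1}\le A_t\le B_t+P_{t-1}+2p_{t-1}\le B_{t+4}.\tag{10}$$

The last inequality uses $P_{t-1}+P_t+P_{t+1}+P_{t+2}\ge4P_{t-1}+6p_t$.

*Proof of Lemma 3.* Let $\Delta_t=h(\mathbf w_t)-h(\mathbf w^\star)-\langle\nabla h(\mathbf w^\star),\mathbf w_t-\mathbf w^\star\rangle\ge0$. Since $h$ is convex and $\kappa$-smooth, [9, Theorem 2.1.5] gives

$$\begin{aligned}
\langle\mathbf w_t-\mathbf w^\star,\mathbf u_t\rangle&\ge\Delta_t+\frac{\|\mathbf u_t\|^2}{2\kappa},\\
\langle\mathbf w_t-\mathbf w_{t-1},\mathbf u_t\rangle&\ge\Delta_t-\Delta_{t-1}+\frac{\|\mathbf u_t-\mathbf u_{t-1}\|^2}{2\kappa}.
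\end{aligned}$$

Using $A_t-B_t\ge P_{t-1}$, we obtain

$$J_1\ge\sum_tp_t(A_t\Delta_t-B_t\Delta_{t-1})+\sum_t\frac{p_tP_{t-1}}{2\kappa}\|\mathbf u_t\|^2+\frac Y{6\alpha^2\kappa}.$$

The first sum is nonnegative because $B_1=0$ and $p_{t+1}B_{t+1}=p_tB_{t+2}\le p_tA_t$. The second is at least $X$ by (8). Finally, $1/(6\alpha^2\kappa)\ge1600$. ∎

*Proof of Lemma 4.* The terms with $t\le1000$ sum to $-X$. Let $t>1000$ and $\mathbf r_j=\mathbf u_j-\mathbf u_{j-1}$. Then $\widetilde{\mathbf u}_t=(2p_{t-1}-p_{t-10})\mathbf u_t-\mathbf b_t$, where

$$\mathbf b_t=(2p_{t-1}-p_{t-10})\mathbf r_t-p_{t-10}\sum_{j=t-9}^{t-1}\mathbf r_j.$$

The Cauchy–Schwarz inequality gives $\|\mathbf b_t\|^2\le13p_t^2\sum_{j=t-9}^t\|\mathbf r_j\|^2$. By (9), $2p_{t-1}-p_{t-10}\ge p_{t-1}\ge3p_t/4$. Hence the $t$th term of $J_2$ is at least

$$\tfrac14p_t^2\|\mathbf u_t\|^2-p_t\|\mathbf u_t\|\,\|\mathbf b_t\|\ge-\|\mathbf b_t\|^2.$$

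Each index $j$ occurs for at most ten values of $t$, and $p_t^2\le e^{19\eta}p_jp_{j-1}$ for each of them. The claim follows from $130e^{19\eta}<170$. ∎

*Proof of Lemma 5.* Fix $t>1000$. It suffices to show that $\mathbb E\langle\widetilde{\mathbf z}_t,\nabla h(\mathbf w_t)\rangle\ge0$.

We may assume that $h$ is twice continuously differentiable. Indeed, mollification preserves convexity and smoothness and approximates $\nabla h$ uniformly. It therefore approximates $\nabla h(\mathbf w_t)$ uniformly in the noise. Write $\mathbf H_j=\nabla^2h(\mathbf w_j)$, so that $\mathbf 0\preceq\mathbf H_j\preceq\kappa\mathbf I$.

Regard the iterates as functions of the noises, and set

$$\mathbf M_{j,s}=-\frac{A_j}{p_s}\,\frac{\partial\mathbf w_j}{\partial\mathbf z_s},\qquad\beta_j=\frac{B_j}{A_{j-1}}.$$

We have $\mathbf M_{s,s}=\mathbf 0$. For $j>s$, differentiating Step 5 gives

$$\mathbf M_{j,s}=\beta_j\mathbf M_{j-1,s}+a_{j,s}\mathbf I-\sum_{s<i<j}a_{j,i}\frac{p_i}{A_i}\mathbf H_i\mathbf M_{i,s}.\tag{11}$$

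In particular, $\mathbf M_{t,t-1}=3\mathbf I$.

Now take $s=t-10$ and $s<j\le t$. By (2), (9) and (10):

- $e^{-3\eta}\le p_{j-1}/p_{j+2}\le\beta_j\le1$;
- $p_i/A_i\le p_i/B_{i+1}=3\alpha^2$, so $\|(p_i/A_i)\mathbf H_i\|\le3\cdot10^{-4}$;
- $\sum_{s<i<j}a_{j,i}\le11$ and $\sum_{j=s+1}^ta_{j,s}\le11$.

Let $\overline M=\max_{s<j\le t}\|\mathbf M_{j,s}\|$. Over the ten steps, the last terms of (11) have total norm at most $0.033\,\overline M$. Hence $\overline M\le11+0.033\,\overline M$, and this total is less than $0.4$.

Unrolling (11) now shows that $\|\mathbf M_{t,s}-c\mathbf I\|\le0.4$, where

$$c=\sum_{j=s+1}^{t-1}a_{j,s}\,\beta_{j+1}\cdots\beta_t\ge\sum_{k=1}^9e^{-3\eta k}\ge9e^{-15\eta}>7.5.$$

Since $\mathbf H_t\succeq\mathbf 0$, it follows that $\operatorname{tr}(\mathbf H_t\mathbf M_{t,t-10})\ge7.1\operatorname{tr}\mathbf H_t$.

Stein's identity [18] states that $\mathbb E\langle\mathbf z,\mathbf f(\mathbf z)\rangle=\tau\,\mathbb E\operatorname{div}\mathbf f(\mathbf z)$ for $\mathbf z\sim\mathcal N(\mathbf 0,\tau\mathbf I)$ and Lipschitz $\mathbf f$. For any $s<t$, applying it to $\mathbf z_s$ with the other noises fixed gives

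$$\mathbb E\langle p_s\mathbf z_s,\nabla h(\mathbf w_t)\rangle=-\frac{p_s}{dA_t}\,\mathbb E\operatorname{tr}(\mathbf H_t\mathbf M_{t,s}).$$

Consequently,

$$\mathbb E\langle\widetilde{\mathbf z}_t,\nabla h(\mathbf w_t)\rangle\ge\frac{7.1\,p_{t-10}-6\,p_{t-1}}{dA_t}\,\mathbb E\operatorname{tr}\mathbf H_t\ge0,$$

by (9) and $7.1e^{-9\eta}>6.3$. ∎

## Appendix B: Proofs of Theorems 2 and 3

We embed a low-dimensional loss at random, as is customary in lower bounds for randomized methods [19]. A Gaussian embedding makes the posterior exactly computable.

Let $G:\mathbb R^k\to\mathbb R$ be convex and $\ell$-smooth, with $\ell<\kappa-1$ and $\sup\|\nabla G\|<2\sqrt\kappa$. Suppose that $\nabla G(\mathbf v^\star)=-\mathbf v^\star$ and $\|\mathbf v^\star\|<1$. Let $\mathbf U\in\mathbb R^{d\times k}$ have independent $\mathcal N(0,1/d)$ entries, and give every record the loss $G(\mathbf U^\top\mathbf w)$. For any server rule, put $\mathbf v_t=\mathbf U^\top\mathbf w_t$ and $\mathbf c_t=\nabla G(\mathbf v_t)$.

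***Lemma* 6.**

(a) There are independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_T\in\mathbb R^k$ such that $\mathbf v_t\in\operatorname{span}\{\mathbf c_1,\dots,\mathbf c_{t-1},\mathbf g_1,\dots,\mathbf g_t\}$ for all $t$.

(b) For any random nonzero $\mathbf n\in\mathbb R^k$, the worst-case error of the rule is at least

$$\mathbb E\left[\frac{\langle\mathbf n,\mathbf v^\star\rangle^2}{\|\mathbf n\|^2+\sum_tp_t\langle\mathbf n,\mathbf c_t\rangle^2}\right]-o(1)\tag{12}$$

as $d\to\infty$, uniformly over the rule and $\mathbf n$.

*Proof.* The users are identical, so the deviations of their signals from the average are independent of $\mathbf U$ and $\{\mathbf z_t\}$. We count these deviations as part of the server's random seed.

Let $\mathcal F_t$ be generated by the seed and by $\mathbf v_s=\mathbf U^\top\mathbf w_s$ and $\mathbf y_s=\mathbf U\mathbf c_s+\mathbf z_s$ for $s\le t$. Revealed in the order $\mathbf v_1,\mathbf y_1,\mathbf v_2,\dots$, these are linear observations of $\mathbf U$ whose coefficients are determined by the past. The posterior of $\mathbf U$ is therefore the same as for coefficients fixed in advance.

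Express $\mathbf U$ in an orthonormal basis of $\mathbb R^d$ adapted to $\operatorname{span}\{\mathbf w_1,\dots,\mathbf w_t\}$. A row that corresponds to the orthogonal complement is observed only through its inner products with the $\mathbf c_s$, with noise variances $1/(dp_s)$. Given $\mathcal F_t$, these rows are thus independent Gaussians with means in $\operatorname{span}\{\mathbf c_1,\dots,\mathbf c_t\}$ and covariance $\boldsymbol\Sigma_t/d$, where

$$\boldsymbol\Sigma_t=\Big(\mathbf I+\sum_{s\le t}p_s\mathbf c_s\mathbf c_s^\top\Big)^{-1}.$$

For (a), let $\mathbf w'$ be the component of $\mathbf w_t$ orthogonal to the earlier broadcasts. Modulo the span of the earlier $\mathbf v_s$ and $\mathbf c_s$, we have $\mathbf v_t=\|\mathbf w'\|d^{-1/2}\boldsymbol\Sigma_{t-1}^{1/2}\mathbf g_t$, with $\mathbf g_t$ standard Gaussian and independent of the past. If $\mathbf w'=\mathbf 0$, we draw $\mathbf g_t$ separately. The range of $\boldsymbol\Sigma_{t-1}^{1/2}-\mathbf I$ lies in the span of the earlier $\mathbf c_s$, so (a) follows by induction.

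For (b), let $V=\langle\mathbf v^\star,\boldsymbol\Sigma_T\mathbf v^\star\rangle\le1$ and fix $\varepsilon_0\in(0,1)$. Given $\mathcal F_T$, the vector $\mathbf U\mathbf v^\star$ has at least $d-T$ independent Gaussian coordinates of variance $V/d$. Hence $\|\widehat{\mathbf w}-\mathbf U\mathbf v^\star\|^2$ conditionally dominates $V\chi^2_{d-T}/d$ in distribution. It is therefore at least $(1-\varepsilon_0)V$ with probability $1-o(1)$.

Strong convexity gives

$$\|\mathbf w^\star-\mathbf U\mathbf v^\star\|\le\big\|\mathbf U\big(\mathbf v^\star+\nabla G(\mathbf U^\top\mathbf U\mathbf v^\star)\big)\big\|,$$

and $\mathbf U^\top\mathbf U\to\mathbf I$ in probability. So there is an event $\Omega$, depending only on $\mathbf U$ and of probability $1-o(1)$, on which Assumption 1 holds and $\|\mathbf w^\star-\mathbf U\mathbf v^\star\|\le\varepsilon_0$. The worst-case error is at least

$$\mathbb E\big[\mathbf 1_\Omega\|\widehat{\mathbf w}-\mathbf w^\star\|^2\big]\ge\mathbb E[V]-3\varepsilon_0-o(1).$$

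Finally, $\langle\mathbf n,\mathbf v^\star\rangle^2\le V\langle\mathbf n,\boldsymbol\Sigma_T^{-1}\mathbf n\rangle$ by the Cauchy–Schwarz inequality, and $\varepsilon_0$ is arbitrary. ∎

*Proof of Theorem 2.* We modify Nesterov's chain [9] by merging its tail into one block and making every link saturate at the optimum.

Fix $r\in(0,1)$ and $\kappa'\in(1,\kappa)$. Within this proof, $q$ is computed from $\kappa'$. Put

$$\gamma=\sqrt{1-q^2},\qquad\lambda=\frac{\kappa'-1}4=\frac q{(1-q)^2}.$$

Let $\mathbf v$ have blocks $\mathbf v^{(1)},\dots,\mathbf v^{(m+1)}\in\mathbb R^b$, where $b>(m+1)T$. Fix a unit vector $\mathbf f\in\mathbb R^b$ and the constant block $\mathbf v^{(0)}=(r\gamma/q)\mathbf f$. Define links and radii by

$$\begin{aligned}
\mathbf l_i&=\mathbf v^{(i)}-\mathbf v^{(i+1)},&\tau_i&=r\gamma q^{i-1}(1-q)\quad(0\le i<m),\\
\mathbf l_m&=\gamma\mathbf v^{(m)}-(1-q)\mathbf v^{(m+1)},&\tau_m&=rq^{m-1}(1-q).
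\end{aligned}$$

Let $\psi_i$ be the Huber function whose gradient is the projection onto the centered ball of radius $\tau_i$. Set $G(\mathbf v)=\lambda\sum_{i=0}^m\psi_i(\mathbf l_i)$.

The linear part of $\mathbf v\mapsto(\mathbf l_0,\dots,\mathbf l_m)$ has norm at most $2$. Thus $G$ is convex and $(\kappa'-1)$-smooth, and

$$\|\nabla G\|\le2\lambda\Big(\sum_i\tau_i^2\Big)^{1/2}=\frac{2r}{1-q}=r(\sqrt{\kappa'}+1)<2\sqrt\kappa.$$

Let $\mathbf v^\star$ have blocks $r\gamma q^{i-1}\mathbf f$ for $1\le i\le m$ and last block $rq^m\mathbf f$. Then $\|\mathbf v^\star\|=r$. At $\mathbf v^\star$ we have $\mathbf l_i=\tau_i\mathbf f$ for all $i$, and substitution gives $\nabla G(\mathbf v^\star)=-\mathbf v^\star$. So Lemma 6 applies.

Let $\mathcal Z\subset\mathbb R^b$ be the span of all blocks of $\mathbf g_1,\dots,\mathbf g_T$. Each $\nabla\psi_i(\mathbf l_i)$ is a multiple of $\mathbf l_i$. Hence, if $\mathbf v_t^{(i)}\in\mathcal Z$ for all $i\ge t$, then $\mathbf c_t^{(i)}\in\mathcal Z$ for all $i\ge t+1$. By Lemma 6(a) and induction, both statements hold for every $t$. In particular, $\mathbf c_t^{(m+1)}\in\mathcal Z$ for $t\le m$. For all $t$, saturation gives

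$$\|\mathbf c_t^{(m+1)}\|\le\lambda(1-q)\tau_m=rq^m.$$

Let $\mathbf f'$ be the component of $\mathbf f$ orthogonal to $\mathcal Z$. It is almost surely nonzero, and rotation invariance gives $\mathbb E\|\mathbf f'\|^2=1-(m+1)T/b$. Take $\mathbf n$ to be $\mathbf f'/\|\mathbf f'\|$ in the last block and zero elsewhere. Then (12) gives

$$\mathcal E(\mathbf p)\ge\frac{1-(m+1)T/b}{r^{-2}q^{-2m}+\sum_{t>m}p_t}.$$

Letting $b\to\infty$, $r\to1$ and $\kappa'\to\kappa$ proves (7). ∎

*Proof of Theorem 3.* Fix $r,\zeta\in(0,1)$ and $\ell\in(0,\kappa-1)$, and put $\nu=\sqrt{\zeta(\ell+\zeta)}$. In $\mathbb R^2$, define

$$\mathbf v^\star=(r,0)^\top,\qquad\mathbf x=\frac{r\ell}{\ell+2\zeta}(-\zeta,\nu)^\top,\qquad\mathbf n=(1,2\nu/\ell)^\top.$$

Direct calculation gives $\|\mathbf x\|^2=-\ell\langle\mathbf x,\mathbf v^\star\rangle\le\ell$ and $\langle\mathbf n,\mathbf x\rangle=r\zeta$. Let

$$G(\mathbf v)=-\langle\mathbf v^\star,\mathbf v\rangle+\phi(\langle\mathbf x,\mathbf v-\mathbf v^\star\rangle),\qquad\phi'(s)=\min\{1,\max\{0,\ell s/\|\mathbf x\|^2\}\}.$$

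This function is convex and $\ell$-smooth. Moreover, $\nabla G(\mathbf v^\star)=-\mathbf v^\star$ and $\|\nabla G\|\le1+\sqrt\ell<2\sqrt\kappa$.

Every gradient has the form $\mathbf c_t=-\mathbf v^\star+\phi_t\mathbf x$ with $\phi_t\in[0,1]$, and $\phi_1=1$ because $\mathbf v_1=\mathbf 0$. Thus $|\langle\mathbf n,\mathbf c_1\rangle|=r(1-\zeta)$, and $|\langle\mathbf n,\mathbf c_t\rangle|\le r$ for all $t$. By (12),

$$1/\mathcal E(\mathbf p)\le\|\mathbf n\|^2/r^2+\Lambda-p_1(2\zeta-\zeta^2).$$

As $r\to1$ and $\ell\to\kappa-1$, we have $\|\mathbf n\|^2\to1+2\theta_c\zeta+\theta_c^2\zeta^2$. Hence

$$\mathcal W(\mathbf p)\ge2\zeta(p_1-\theta_c)-\zeta^2(p_1+\theta_c^2).$$

The choice $\zeta=(p_1-\theta_c)/(p_1+\theta_c^2)$ completes the proof. ∎

## Appendix C: Proof of Corollary 2

*Part (a).* The bound in Theorem 3 increases with $p_1$, so $\mathcal W^\star>0$ when $\theta>\theta_c$. For $\theta\le\theta_c$, take $T=\lfloor\Lambda/\theta\rfloor$, set $p_t=\theta$ for $t<T$, and let $p_T\in[\theta,2\theta)$ be the remainder. Then $P_{T-1}\ge2$, so Lemma 2 applies in every iteration.

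*Part (b), lower bound.* Let $M=\min\{\Lambda/\theta,\ \sqrt\kappa\ln(\kappa\theta)/20\}$ and $m=\lfloor M\rfloor$.

Suppose first that $\kappa\theta\ge10^4$ and $m\ge1$. With $x=5m/\sqrt\kappa\le\frac14\ln(\kappa\theta)$, we have

$$q^{-2m}-1\le xe^x\le5m\theta(\kappa\theta)^{-1/4}\le m\theta/2.$$

Every feasible schedule has $P_{\min\{m,T\}}\ge1+m\theta$. Theorem 2 therefore gives $\mathcal W\ge m\theta/2\ge M\theta/4$.

In all other cases $M<47$. Since $p_1\ge\theta\ge1$ and $\theta_c\le2/3$, Theorem 3 gives $\mathcal W\ge\theta/13\ge M\theta/611$.

*Part (b), upper bound.* Use the constant SNR $\theta'=\Lambda/\lfloor\Lambda/\theta\rfloor\in[\theta,2\theta)$, and let $T_1=T_0(\kappa\theta')=O(\sqrt\kappa\ln(\kappa\theta))$. The output $\mathbf 0$ shows that $\mathcal W\le\Lambda$. It therefore suffices to prove $\mathcal W\le\theta'T_1$ when $\Lambda>\theta'T_1$.

Put $\Lambda_1=\min\{\kappa\theta',\Lambda-\theta'T_1\}$. The server emulates Algorithm 1 with budget $\Lambda_1$, which has at most $T_1$ steps. For a step of SNR $p$, it repeats the broadcast $\lceil p/\theta'\rceil$ times, averages the replies, and adds Gaussian noise to bring the SNR down to $p$. This uses a budget of at most $\Lambda_1+\theta'T_1\le\Lambda$. By Theorem 1, the resulting error is at most $1/(1+\Lambda_1)$.

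If $\Lambda_1=\Lambda-\theta'T_1$, the claim follows. Otherwise $\Lambda_1=\kappa\theta'$, so $\theta'\le\theta_c(1+\Lambda_1)$. The server then continues with SGD, starting from the weight $1+\Lambda_1$. By Lemma 2, each remaining iteration adds $\theta'$ to the reciprocal of the error bound. Hence $1/\mathcal E\ge1+\Lambda-\theta'T_1$. ∎
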